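# Reasoning about Evidence without Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella axiomatized their logic of evidence using quantification over the reals, and asked whether this can be avoided. We show that it can. For finite sets of $m\ge2$ hypotheses and $n\ge1$ observations, one betting scheme replaces their quantified axiom and yields a finitary, sound and complete axiomatization of the quantifier-free polynomial fragment. The least possible degree of a quantifier-free, variable-free replacement is exactly $\min(m-1,n)$. For the fragment without multiplication, satisfiability is $\exists\mathbb R$-complete when coefficients are rational and the vocabulary is part of the input. With real coefficients, this fragment has complete linear axiom schemes computable in exponential time. Such schemes are computable in polynomial time if and only if existential formulas over the reals can be complemented in polynomial time.

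## 1 Introduction

Suppose that one of three coins is tossed once. An analyst reports that heads would lend the coins weights of evidence $(1/4,1/4,1/2)$, and that tails would lend them weights $(1/4,1/2,1/4)$. Can the report be right? Halpern and Pucella [2003] (HP from now on), from whom these numbers come, observe that no likelihoods produce them. We can see this without solving for the likelihoods. Consider a bet that loses 2 if the first coin was used and wins 1 otherwise. Its stakes sum to zero, yet its weighted value is $1/4$ whichever way the coin lands. An experiment cannot be certain to favor such a bet.

HP introduce a logic relating weights of evidence to prior and posterior probabilities. Their main theorem is a sound and complete axiomatization. One of its axioms, **E6**, uses existential quantifiers to say that suitable likelihoods exist. They leave open whether the fragment without quantifiers or variables can be axiomatized, which they tie to finding a simpler characterization of weight functions. The journal version [Halpern and Pucella 2006] retains the quantifiers. It also withdraws the earlier claim that satisfiability for the linear fragment is NP-complete, and gives a PSPACE upper bound.

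The closest later work is that of Doder et al. [2010] and Ognjanović et al. [2012]. They give strongly complete temporal logics that can model evidence, using a different language and infinitary rules. Finitary quantifier-free systems are known for polynomial probability logics without evidence [Ibeling and Icard 2020; Ibeling et al. 2023]. Quantifier elimination [Tarski 1951] supplies some equivalent of **E6** for each separate vocabulary. It does not identify a common principle, or tell us how simple an equivalent can be.

In this paper, we show that the betting argument is such a principle, provided that the stakes may be polynomial terms. We work in HP's setting, where the vocabulary is finite and one observation is made. For $m\ge2$ hypotheses and $n\ge1$ possible observations, put
$$d=\min(m-1,n).$$

One scheme, of length $O(mn)$, replaces **E6** in both the quantifier-free polynomial fragment and the full language. Instances of degree at most $d$ suffice, and no quantifier-free, variable-free replacement has lower degree. We also determine the least total degree of a quantifier-free definition of weight functions, up to a polynomial factor.

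We then ask whether multiplication can be removed as well. Linear satisfiability turns out to be complete for the existential theory of the reals, even for formulas that mention only weights. The reduction also lets us say exactly when complete linear axiom schemes, with real parameters, can be generated in polynomial time.

Section 2 characterizes weight functions by bets, and Section 3 reviews the logic. Section 4 gives the axiomatization and proves its optimality. Section 5 treats the decision problem, and Section 6 treats linear axioms.

## 2 Weights of evidence and bets

Fix hypotheses $h_1,\dots,h_m$ and observations $ob_1,\dots,ob_n$. An *evidence space* gives each $h_j$ a probability measure $\mu_j$ on the observations, in such a way that every observation has positive probability under some hypothesis. Its *weight function* is the matrix with entries
$$w_{ij}=\frac{\mu_j(ob_i)}{\mu_1(ob_i)+\dots+\mu_m(ob_i)}.$$

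Call an $n\times m$ matrix a *table* if its rows are probability vectors. By [Halpern and Pucella 2006, Theorem 2.4], a table $W$ is a weight function if and only if it satisfies the following condition.

**WF2.** There are $x_1,\dots,x_n>0$ with $\sum_i x_iw_{ij}=1$ for every $j$.

(The 2003 text has $x_i\ge0$. The table with rows $(1/2,1/2)$ and $(1,0)$ shows that strictness is needed.)

Associate with $W$ the $n\times(m-1)$ matrix $V$ with entries $v_{ij}=w_{ij}-w_{im}$ and rows $v_i$. We recover $W$ by the affine formulas
$$w_{im}=\frac{1-\sum_{j<m}v_{ij}}{m},\qquad w_{ij}=w_{im}+v_{ij}.$$
In particular, every $V$ whose entries have absolute value at most $1/(2m)$ comes from a table.

A matrix is *balanced* if its rows satisfy a linear dependence with all coefficients positive. Now $\sum_i x_iv_i=0$ says that $\sum_i x_iw_{ij}$ does not depend on $j$, and the common value is then $\sum_i x_i/m$. After rescaling, we see that **WF2** holds exactly when $V$ is balanced.

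A *fair bet* is a vector $y\in\mathbb R^m$ whose entries sum to zero. Its *payoffs* are the entries of $Wy$. A sequence is *mixed* if it is identically zero or has entries of both signs. This is expressed by
$$\mathrm{Mix}(s_1,\dots,s_n):\qquad \bigwedge_i s_i\ge0\ \Leftrightarrow\ \bigwedge_i s_i\le0.$$

For a set $I$ of row indices, let $V[I,i]$ consist of the rows indexed by $I$, in order, followed by $v_i$. For a set $J$ of $|I|+1$ columns, let $D_{I,J}(i)$ be the minor of $V[I,i]$ on $J$. Finally, let
$$G_{I,k}(i)=\det\big(V[I,i]\,V[I,k]^{\mathsf T}\big).$$

The next theorem applies classical linear duality. The equivalence of (a) and (b) is a relative of the reflection principle [van Fraassen 1995], and of the requirement that posteriors average to the prior [Kamenica and Gentzkow 2011].

**Theorem 2.1:** *For a table $W$, the following are equivalent.*

*(a) $W$ is a weight function.*

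*(b) Every fair bet has mixed payoffs.*

*(c) $(D_{I,J}(i))_{i\le n}$ is mixed whenever $|J|=|I|+1\le d$.*

*(d) $(G_{I,k}(i))_{i\le n}$ is mixed whenever $|I|<d$ and $k\le n$.*

**Proof:** For a fair bet $y$ we have $Wy=Vy'$, where $y'=(y_1,\dots,y_{m-1})$, and every $y'$ arises in this way. Stiemke's theorem [1915] says that a real matrix $V$ is balanced if and only if no vector $Vy'$ is both nonnegative and nonzero. Thus (a) and (b) are equivalent.

Expanding determinants along the last row shows that every sequence in (c) and (d) has the form $Vy'$. Hence (b) implies both conditions.

Suppose that (b) fails, and let $L$ be the span of the rows of $V$. Some nonzero linear functional $g$ on $L$ is nonnegative on all the rows. Choose one for which $S=\{i:g(v_i)=0\}$ is maximal.

We claim that the rows indexed by $S$ span $\ker g$. Otherwise, some functional $g'$ on $L$ vanishes on these rows and is not a multiple of $g$. Changing its sign if necessary, assume that it is positive on some row. Let
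$$c=\min\{g(v_i)/g'(v_i):g'(v_i)>0\}.$$
Then $g-cg'$ is nonzero, is nonnegative on all the rows, and vanishes on a strictly larger set of them. This contradicts maximality.

Choose $I\subseteq S$ indexing a basis of $\ker g$, and choose $k\notin S$. The rows of $V[I,k]$ form a basis of $L$. Thus $|I|+1\le d$, $G_{I,k}(k)>0$, and $D_{I,J}(k)\ne0$ for some $J$. As functions of $v_i\in L$, both $D_{I,J}(i)$ and $G_{I,k}(i)$ are linear and vanish on $\ker g$. They are therefore nonzero multiples of $g(v_i)$, so (c) and (d) both fail. ∎

## 3 Reasoning about evidence

Fix a subfield $K\subseteq\mathbb R$ of coefficients. HP use $K=\mathbb R$, and the journal version in effect uses $K=\mathbb Q$. The *basic terms* are
$$p_j=\mathrm{Pr}^0(h_j),\qquad q_j=\Pr(h_j),\qquad w_{ij}=\mathrm{we}(ob_i,h_j).$$
They denote priors, posteriors and weights. An operator applied to a compound hypothesis abbreviates the sum over the hypotheses that it includes.

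A *term* is an element of the polynomial ring $R=K[p,q,w]$, so expressions for the same polynomial are identified. We consider three languages.

- $\mathcal L^{qf}$ consists of Boolean combinations of the propositions $h_j$ and $ob_i$ and the inequalities $t\ge0$, for terms $t$.
- $\mathcal L^{lin}$ allows only terms of degree at most one. HP call it $\mathcal L^{ev}$.
- $\mathcal L^{fo}$ extends $\mathcal L^{qf}$ with real variables and quantifiers. This is HP's full language.

We write $t>0$ for $\neg(-t\ge0)$, and use the other usual abbreviations.

A *point* is a tuple $(h,ob,p,q,W)$, where $p$ and $q$ are probability vectors and $W$ is a table. It makes $h$ and $ob$ true and the other propositions false, and it gives the basic terms their evident values. Write $Z_i=\sum_jp_jw_{ij}$. A point with observation $ob_i$ is a *world* if $W$ is a weight function, $Z_i>0$, and $q_j=p_jw_{ij}/Z_i$ for all $j$.

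A formula is *valid* if it holds at every world, under every valuation of its variables. HP collect worlds into structures, but truth depends only on the data listed here. They leave implicit the condition $Z_i>0$, without which the posterior is undefined.

For a table $W$, let $P_W$ be the point with hypothesis $h_1$, observation $ob_1$, uniform prior, table $W$, and posterior equal to the first row of $W$. It is a world exactly when $W$ is a weight function. Its numerical coordinates are affine functions of $V$.

## 4 Axiomatizing evidence without quantifiers

The system $\mathbf{AX}^{qf}$ has four parts. The first is propositional logic.

**Prop.** All instances of propositional tautologies.

**MP.** Modus ponens.

The second takes the place of the theory of real closed fields. Here $s$ and $t$ are terms.

**R1.** $t\ge0\vee -t\ge0$.

**R2.** $(s\ge0\wedge t\ge0)\Rightarrow(s+t\ge0\wedge st\ge0)$.

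**R3.** $(s>0\wedge t>0)\Rightarrow st>0$.

**R4.** $c>0$, for each positive $c\in K$.

The third restates HP's axioms for propositions, probabilities and updating.

**HO.** Exactly one $h_j$ holds, and exactly one $ob_i$ holds.

**Pr.** Each of $p$, $q$ and the rows of $w$ has nonnegative entries that sum to 1.

**Up.** $ob_i\Rightarrow\big(Z_i>0\wedge\bigwedge_j q_jZ_i=p_jw_{ij}\big)$.

The fourth replaces **E6**. For arbitrary terms $t_1,\dots,t_m$, called *stakes*, we have

**Bet.** $\ \sum_jt_j=0\ \Rightarrow\ \mathrm{Mix}\big(\sum_jw_{1j}t_j,\ \dots,\ \sum_jw_{nj}t_j\big)$.

Let $\mathbf{AX}^{fo}$ be this system together with HP's background axioms for the full language. These are the instances of first-order validities, and of formulas valid in the ordered field $\mathbb R$ with constants from $K$.

**Theorem 4.1:** *For all $K$, $m\ge2$ and $n\ge1$, the system $\mathbf{AX}^{qf}$ is sound and complete for $\mathcal L^{qf}$, and $\mathbf{AX}^{fo}$ is sound and complete for $\mathcal L^{fo}$. Both remain complete if stakes are restricted to degree at most $d-1$.*

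The algebraic step below is the standard construction of an ordered field from a prime cone. It plays the role that the Positivstellensatz plays in [Ibeling and Icard 2020].

**Proof:** The soundness of **Bet** follows from Theorem 2.1, and that of the other axioms is immediate.

For each $I,J$ in Theorem 2.1(c), define stakes as follows. For $j\in J$, let $t_j$ be the cofactor of the last-row entry in column $j$ of $D_{I,J}$. Let $t_j=0$ for the other $j<m$, and let $t_m=-\sum_{j<m}t_j$. These are terms of degree at most $d-1$, and their payoffs are the $D_{I,J}(i)$.

Let $\Delta$ be the conjunction of these finitely many instances of **Bet** with **HO**, **Pr** and **Up**. By Theorem 2.1, an assignment of truth values and real numbers satisfies $\Delta$ exactly when it is a world. We use no other instances of **Bet**.

Suppose that $\varphi\in\mathcal L^{qf}$ is not provable. Extend $\{\neg\varphi\}$ to a maximal consistent set $\Gamma$, and put
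$$C=\{t\in R:(t\ge0)\in\Gamma\},\qquad \mathfrak a=C\cap-C.$$
By **R1** and **R2**, $C\cup-C=R$ and $C$ is closed under sums and products. It follows that $\mathfrak a$ is an ideal. By **R1** and **R4**, $C\cap K$ consists of the nonnegative elements of $K$, so $1\notin\mathfrak a$.

If $s,t\notin\mathfrak a$, we can change their signs so that $s>0$ and $t>0$ belong to $\Gamma$. Then $st\notin\mathfrak a$ by **R3**. Thus $\mathfrak a$ is prime, and the image of $C$ orders the integral domain $R/\mathfrak a$. Let $F$ be the real closure of its ordered field of fractions. This is an ordered extension of $K$.

Give each basic term its image in $F$, and make a proposition true when it belongs to $\Gamma$. Since $C+\mathfrak a=C$, an inequality holds under this assignment exactly when it belongs to $\Gamma$. By induction, the same is true of every formula. In particular, $\Delta\wedge\neg\varphi$ holds.

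Once the truth values are fixed, the solvability of $\Delta\wedge\neg\varphi$ is a sentence about ordered fields with constants from $K$. By Tarski's quantifier elimination theorem, all real closed ordered extensions of $K$ agree on such sentences. Hence there is a real solution, which is a world falsifying $\varphi$.

Now let $\varphi\in\mathcal L^{fo}$ be valid. Passing to its universal closure, assume that it is closed. By **HO**, it is provably equivalent to $\bigvee_{i,j}(ob_i\wedge h_j\wedge\varphi_{ij})$, where $\varphi_{ij}$ results from replacing the propositions by truth values. The background axioms eliminate the quantifiers from each $\varphi_{ij}$. The result is a valid formula of $\mathcal L^{qf}$, which we have shown to be provable. ∎

Could some other axiom be substantially simpler? Say that a formula of $\mathcal L^{qf}$ mentioning only weights *defines weight functions* if the tables satisfying it are exactly the weight functions. Its *total degree* is the sum of the degrees of the distinct terms $t$ for which it contains $t\ge0$. Let
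$$B=\max_{1\le k\le d}\binom nk.$$

**Theorem 4.2:**

*(a) Suppose that either system remains sound and complete when **Bet** is replaced by a set $\Sigma\subseteq\mathcal L^{qf}$, finite or infinite. Then $\Sigma$ uses a term of degree at least $d$.*

*(b) The least total degree of a formula defining weight functions lies between $B$ and $4n^2d^2B$.*

The instances in Theorem 4.1 have degree at most $d$, so (a) is exact. When $m-1\ge n/2$, we have $B\ge2^n/(n+1)$. In that range the short scheme **Bet** cannot be traded for a single defining formula of polynomial total degree.

The proof counts hypersurfaces in the boundary of the set being defined. Grimson and Kuijpers [2009] used this method to obtain exponential lower bounds for linear programming feasibility.

**Proof:** We first show that, for $1\le k\le d$, any formula defining weight functions has a term of degree at least $k$, and has total degree at least $k\binom nk$.

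Express the weights in terms of $V$, and set all but the first $k$ columns of $V$ to zero. This does not increase degrees. We obtain a formula about $n\times k$ matrices that, on an open neighborhood $U$ of zero, holds exactly for the balanced ones. Let $f$ be the product of the resulting polynomials that are not identically zero. Wherever $f\ne0$, the truth value of the formula is locally constant. So $f$ vanishes at every boundary point in $U$ of the set of balanced matrices.

For small $c>0$, let $V^*\in U$ have rows
$$ce_1,\ \dots,\ ce_{k-1},\ -c(e_1+\dots+e_{k-1}),\ ce_k,\ \dots,\ ce_k,$$
where the $e_i$ are the standard basis vectors. For $V$ near $V^*$, the vectors $v_1,\dots,v_{k-1},ce_k$ form a basis. Write
$$v_k=-\sum_{i<k}\alpha_iv_i+s\,ce_k,\qquad v_l=\sum_{i<k}\gamma_{li}v_i+\beta_l\,ce_k\quad(l>k).$$
Here $\alpha_i$ and $\beta_l$ are near 1, while $s$ and $\gamma_{li}$ are near 0.

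If $s>0$, the last coordinate in this basis is nonnegative on every row and positive on $v_k$, so $V$ is not balanced. If $n=k$ and $s=0$, it is balanced. If $n>k$ and $s<0$, it is again balanced, because with $\eta=-s/\sum_{l>k}\beta_l$ we have
$$\sum_{i<k}\Big(\alpha_i-\eta\sum_{l>k}\gamma_{li}\Big)v_i+v_k+\eta\sum_{l>k}v_l=0.$$
Thus every $V$ near $V^*$ with $s=0$ is a boundary point.

Let $D$ be the determinant of the first $k$ rows. Near $V^*$, the condition $s=0$ is equivalent to $D=0$. Write $D=Mv_{kk}+M'$, where $M$ and $M'$ do not involve $v_{kk}$ and $M(V^*)\ne0$. Division in the variable $v_{kk}$ gives $M^ef=QD+f'$ for some $e\ge0$, where $f'$ does not involve $v_{kk}$. Substituting $v_{kk}=-M'/M$ shows that $f'$ vanishes on a nonempty open set, so $f'=0$. The generic determinant $D$ is irreducible and does not divide $M$. Hence $D$ divides one of the polynomials whose product is $f$, and that polynomial has degree at least $k$.

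By symmetry, the same argument applies to any $k$ rows. The $\binom nk$ determinants are pairwise nonproportional irreducible polynomials, so $\deg f\ge k\binom nk$. This proves the claim, and with it the lower bound in (b).

For the upper bound, use Theorem 2.1(d). It has at most $ndB$ conditions, each involving at most $2n$ terms of degree at most $2d$.

For (a), the formula expressing Theorem 2.1(c) is valid. Its proof uses finitely many members of $\Sigma$; let $\sigma$ be their conjunction. All the other axioms hold at $P_W$ for every table $W$. So if $\sigma$ holds at $P_W$, then $W$ is a weight function. The converse follows from soundness. Substituting the coordinates of $P_W$ into $\sigma$ therefore gives a formula defining weight functions, without increasing degrees. Now apply the claim with $k=d$. ∎

One might hope that constant stakes suffice for linear conclusions. In fact, these can require stakes of the full degree.

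**Proposition 4.3:** *If $d\ge2$, there is a valid formula of $\mathcal L^{lin}$ every $\mathbf{AX}^{qf}$-proof of which uses a stake of degree at least $d-1$.*

**Proof:** Put $c=1/(2m)$, and let $V(\lambda,\varepsilon)$ have rows
$$v_i=c(\lambda e_i-e_{i+1})\quad(i<d),\qquad v_d=c\varepsilon e_1-\sum_{i<d}v_i,\qquad v_i=0\quad(i>d).$$
We can recover $\lambda=v_{11}/c$ and $\varepsilon=\sum_iv_{i1}/c$ linearly. Hence a linear formula $\delta$ says that $V$ has this form with $\varepsilon>0$. The vector $(1,\lambda,\dots,\lambda^{d-1},0,\dots,0)$ has payoff $c\varepsilon$ in row $d$ and zero elsewhere, so $\neg\delta$ is valid.

Order $K(\lambda,\varepsilon)$ so that $\lambda$ is a positive infinitesimal over $K$, and $\varepsilon$ is a positive infinitesimal over $K(\lambda)$. Evaluate formulas over this field at $P_W$, where $W$ corresponds to $V(\lambda,\varepsilon)$. Then $\delta$ holds, as do all the axioms other than **Bet**. Any proof of $\neg\delta$ must therefore use an instance of **Bet** that fails here.

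The stakes of that instance take values $y_j\in K[\lambda,\varepsilon]$, of degrees no greater than their own. After a change of sign, the payoffs are nonnegative and not all zero. Only $y_1,\dots,y_d$ contribute to $Vy'$. Divide them by the largest power of $\varepsilon$ that divides them all, and then set $\varepsilon=0$. This gives a nonzero $\bar y\in K[\lambda]^d$ whose payoffs under $V(\lambda,0)$ are nonnegative.

The rows of $V(\lambda,0)$ sum to zero, so these payoffs all vanish. Thus $\bar y_{i+1}=\lambda\bar y_i$ for $i<d$, and $\bar y_d=\lambda^{d-1}\bar y_1\ne0$ has degree at least $d-1$. ∎

## 5 The decision problem

An *existential formula* will mean an existential formula about the ordered field $\mathbb R$, with terms built from variables and integers by addition and multiplication. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences. It lies between NP and PSPACE [Canny 1988], and a recent preprint places it in the counting hierarchy [OpenAI 2026].

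Polynomial probability logics are known to be $\exists\mathbb R$-complete, while the additive ones are NP-complete [Fagin, Halpern, and Megiddo 1990; Ibeling et al. 2023]. For evidence, additive syntax is already enough for $\exists\mathbb R$-hardness.

**Theorem 5.1:** *With rational coefficients, and with the hypotheses and observations listed in the input, satisfiability for $\mathcal L^{lin}$ and for $\mathcal L^{qf}$ is $\exists\mathbb R$-complete. Hardness for $\mathcal L^{lin}$ holds under either of the following restrictions:*

*(a) the formula is a conjunction of linear constraints on the weights alone;*

*(b) there are only two observations.*

Thus the NP-completeness statement in HP's Theorem 5.2 is equivalent to $\mathrm{NP}=\exists\mathbb R$.

We give the reduction for formulas with free variables, since Section 6 needs them. Given an existential formula $\chi(z)$, we can compute in polynomial time a system
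$$\sum_{a,b=0}^r c^k_{ab}(z)\,u_au_b=0\qquad(k=1,\dots,s)\tag{1}$$
that has a solution with $u_0=1$ and all $u_a>0$ exactly when $\chi(z)$ holds. Here $r\ge1$, and the coefficients are integer polynomials of degree at most one.

This normal form is standard. Push negations inward. Using a fresh variable $e$ each time, replace $t\ge0$ by $t-e^2=0$ and $t>0$ by $te^2-1=0$. Express disjunctions by products and conjunctions by sums of squares, naming every subterm and every free variable by a new variable. Finally, write each quantified variable as a difference of two positive ones, and homogenize using $u_0$.

We now encode (1) by a matrix that depends linearly on parameters $\tau=(\tau_0,\dots,\tau_{r+1})$. Encodings of polynomial equations by matrix conditions are familiar [Buss, Frandsen, and Shallit 1999]. Ours is designed so that the parameters can have different orders of magnitude.

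Consider the following linear equations in unknowns $x_{ab}$ and $x'_{ab}$, for $0\le a,b\le r$ and $1\le k\le s$:
$$\tau_ax'_{ab}-\tau_{a+1}x_{b0}=0,\qquad \tau_0x'_{ab}-\tau_1x_{ab}=0,\qquad \tau_0\sum_{a,b}c^k_{ab}(z)x_{ab}=0.\tag{2}$$
Let $V_z(\tau)$ be their coefficient matrix, with one row per unknown and one column per equation. This determines a vocabulary with $n=2(r+1)^2$ and $m=n+s+1$.

Each $\tau_a$ is, up to sign, an entry of this matrix. Hence, for fixed $z$, a conjunction $\delta_z$ of linear constraints on the weights says that $V=V_z(\tau)$ with every $\tau_a>0$. For $\lambda>0$ and positive $u$ with $u_0=1$, define
$$\tau_a(\lambda,u)=\lambda^{a+1}u_0\cdots u_{a-1}.\tag{3}$$

**Lemma 5.2:** *The formula $\delta_z$ is satisfiable if and only if $\chi(z)$ holds. If $u$ is a positive solution of (1) with $u_0=1$, then $V_z(\tau(\lambda,u))$ comes from a weight function for all sufficiently small $\lambda>0$.*

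**Proof:** Given positive $\tau$, put $u_a=\tau_{a+1}\tau_0/(\tau_a\tau_1)$, so that $u_0=1$. Eliminating $x'_{ab}$ from the first two families in (2) leaves $x_{ab}=u_ax_{b0}$. These equations hold exactly when $x_{ab}=u_au_bx_{00}$ for all $a,b$. Therefore (2) has a positive solution, that is, $V_z(\tau)$ is balanced, if and only if $u$ solves (1).

In particular, a world satisfying $\delta_z$ yields a solution of (1). Conversely, given a solution $u$, the choice (3) reproduces that $u$ for every $\lambda>0$. The balanced matrix $V_z(\tau(\lambda,u))$ tends to zero with $\lambda$, so it eventually comes from a table $W$. Then $P_W$ is a world satisfying $\delta_z$. ∎

**Proof of Theorem 5.1:** Using **WF2** and a disjunction over the actual hypothesis and observation, we can express satisfiability by an existential sentence of polynomial size. Lemma 5.2, applied to sentences, gives hardness under (a).

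For (b), take hypotheses $h_{ab}$ for $0\le a,b\le r$. Conjoin $ob_1$ with the constraints
$$p_{ab}=p_{a0}>0,\qquad w_{1,ab}=p_{ba},\qquad \sum_{a,b}c^k_{ab}q_{ab}=0.$$
In a world satisfying these, $q_{ab}$ is proportional to $p_{a0}p_{b0}$, so $u_a=p_{a0}/p_{00}$ solves (1).

Conversely, given a solution, take $p_{ab}$ proportional to $u_a$ and put $w_{1,ab}=p_{ba}$. Define the second row by $v_2=-\eta v_1$ for small $\eta>0$. This is a weight function, and the resulting posterior satisfies the constraints. ∎

## 6 Axiomatizing the linear fragment

Theorem 4.1 proves every valid linear formula, but it may use multiplication along the way. We now require every line of a proof to be linear. As in HP, take $K=\mathbb R$.

Let **LIN** consist of **Prop**, **MP**, **HO**, **Pr**, and all Boolean combinations of linear inequalities that hold under every real assignment. Splitting into cases by **HO** shows that **LIN** proves exactly the linear formulas that hold at all points.

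A *linear scheme* is a pair $(\psi(\alpha),\theta(\alpha))$. Here $\psi$ is a linear formula whose coefficients are integer polynomials in a finite tuple $\alpha$ of parameters, and the *side condition* $\theta$ is an existential formula. Its instances are the formulas $\psi(\alpha)$ for real $\alpha$ satisfying $\theta$. For example, **Bet** with constant stakes is a linear scheme.

A finite list of schemes is *adequate* for a vocabulary if all its instances are valid and, together with **LIN**, they prove every valid linear formula. Whether adequate lists can be generated efficiently depends on the following statement.

**Comp.** Some polynomial-time algorithm transforms each existential formula $\chi(z)$ into an existential formula equivalent over $\mathbb R$ to $\neg\chi(z)$.

This is a real-number analogue of $\mathrm{NP}=\mathrm{coNP}$ (cf. [Blum, Shub, and Smale 1989]). It implies that $\exists\mathbb R$ is closed under complement. We do not decide whether it holds.

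**Theorem 6.1:** *For $K=\mathbb R$, an adequate list of $n$ linear schemes can be computed in time $2^{\mathrm{poly}(m,n)}$. Adequate lists can be computed in time polynomial in $m$ and $n$ if and only if **Comp** holds.*

This resembles the theorem of Cook and Reckhow [1979] on polynomially bounded proof systems. Here, however, only the generation of the schemes is bounded. Proofs may be arbitrarily long and may use arbitrary real coefficients.

**Proof:** Let $N=mn+2m$ be the number of basic terms. For each observation, consider
$$\psi_i(\alpha):\qquad\neg\Big(ob_i\wedge\bigwedge_{k=0}^{N}\ell_k>0\wedge\bigwedge_{k=N+1}^{2N}\ell_k=0\Big),$$
where each $\ell_k$ is an affine term with its own $N+1$ parameters as coefficients. The assertion that some world falsifies $\psi_i(\alpha)$ is an existential formula computable in polynomial time. Choose $\theta_i$ equivalent to its negation.

One block of quantifiers can be eliminated in time $2^{\mathrm{poly}(L)}$ from a formula of length $L$ [Renegar 1992]. This gives a quantifier-free $\theta_i$ within the first time bound. Under **Comp**, an existential $\theta_i$ can be found in polynomial time.

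To check adequacy, let $\varphi$ be valid, and fix $h_j$ and $ob_i$. The points with these propositions that falsify $\varphi$ form a bounded subset of $\mathbb R^N$ defined by a Boolean combination of linear inequalities. By triangulation, this set is a finite union of relatively open simplices. Each simplex is defined by at most $N+1$ strict inequalities and at most $N$ equations.

Being a world does not depend on the actual hypothesis, so none of these simplices contains the coordinates of a world with observation $ob_i$. After padding with $1>0$ and $0=0$, each therefore gives an instance of $(\psi_i,\theta_i)$. The finitely many instances obtained for all $i,j$ imply $\varphi$ at every point. Hence they prove it in **LIN**.

For the converse, suppose that adequate lists can be computed in polynomial time. Given $\chi(z)$, construct $V_z(\tau)$ as in Section 5, and compute an adequate list for its vocabulary. This vocabulary does not depend on the value of $z$.

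Fix $z$. For small $\tau$, let $P(\tau)$ be the point $P_W$ corresponding to $V_z(\tau)$. At this point, a linear term has a value of the form
$$b+b_0\tau_0+\dots+b_{r+1}\tau_{r+1}.$$
Along the curve (3), its sign for all sufficiently small $\lambda$ is that of the first nonzero member of $b,b_0,\dots,b_{r+1}$, and is zero if there is none. This sign does not depend on $u$. Every linear formula thus has an eventual truth value common to all these curves, which we call its value *in the limit*.

We claim that $\chi(z)$ is false if and only if some instance of a listed scheme is false in the limit.

Suppose that $\chi(z)$ is true. By Lemma 5.2, one of the curves consists eventually of worlds. Every instance is valid, so every instance is true in the limit.

Suppose that $\chi(z)$ is false. Then $\neg\delta_z$ is valid, and hence provable. But $\delta_z$ is true in the limit. The axioms of **LIN** are also true in the limit, and **MP** preserves this property. Some instance used in the proof must therefore be false in the limit. This proves the claim.

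Consequently, $\neg\chi(z)$ is equivalent to
$$\bigvee_{(\psi,\theta)\text{ in the list}}\exists\alpha\,\big(\theta(\alpha)\wedge\text{“$\psi(\alpha)$ is false in the limit”}\big).$$
For each inequality in $\psi$, the numbers $b,b_0,\dots,b_{r+1}$ are polynomials in $\alpha$ and $z$. After clearing the denominator $m$, we can write terms for them in polynomial time. The quoted condition is then a Boolean combination of lexicographic sign tests, and has polynomial size. So the display is an existential formula computable in polynomial time, and **Comp** holds. ∎

## 7 Conclusion

The logic of evidence can be axiomatized without quantifiers. Beyond arithmetic, probability and updating, it needs only the principle that a fair bet favored by one observation is disfavored by another. The stakes must in general depend on the weights, and we have found the exact degree of this dependence.

For the linear fragment, the exponential schemes of Theorem 6.1 come from a general elimination procedure and have no comparable interpretation. The theorem shows that generating linear schemes efficiently would require a collapse in real complexity theory. It concerns systems with a fixed vocabulary and with modus ponens as their only rule, and does not address rules that introduce new hypotheses or observations.

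## References

Blum, L., M. Shub, and S. Smale (1989). On a theory of computation and complexity over the real numbers. *Bulletin of the AMS 21*(1), 1–46.

Buss, J. F., G. S. Frandsen, and J. O. Shallit (1999). The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences 58*(3), 572–596.

Canny, J. F. (1988). Some algebraic and geometric computations in PSPACE. In *Proc. 20th STOC*, pp. 460–467.

Cook, S. A. and R. A. Reckhow (1979). The relative efficiency of propositional proof systems. *Journal of Symbolic Logic 44*(1), 36–50.

Doder, D., Z. Marković, Z. Ognjanović, A. Perović, and M. Rašković (2010). A probabilistic temporal logic that can model reasoning about evidence. In *Proc. 6th FoIKS*.

Fagin, R., J. Y. Halpern, and N. Megiddo (1990). A logic for reasoning about probabilities. *Information and Computation 87*(1/2), 78–128.

Grimson, R. and B. Kuijpers (2009). Some lower bounds for the complexity of the linear programming feasibility problem over the reals. *Journal of Complexity 25*(1), 25–37.

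Halpern, J. Y. and R. Pucella (2003). A logic for reasoning about evidence. In *Proc. 19th UAI*. arXiv:1407.7185.

Halpern, J. Y. and R. Pucella (2006). A logic for reasoning about evidence. *Journal of Artificial Intelligence Research 26*, 1–34.

Ibeling, D. and T. Icard (2020). Probabilistic reasoning across the causal hierarchy. In *Proc. 34th AAAI*. arXiv:2001.02889.

Ibeling, D., T. Icard, K. Mierzewski, and M. Mossé (2023). Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review 101*(6), 2590–2615.

Ognjanović, Z., Z. Marković, M. Rašković, D. Doder, and A. Perović (2012). A propositional probabilistic logic with discrete linear time for reasoning about evidence. *Annals of Mathematics and Artificial Intelligence 65*, 217–243.

OpenAI (2026). Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math.

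Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation 13*(3), 255–352.

Stiemke, E. (1915). Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen 76*, 340–342.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry* (2nd ed.). University of California Press.

van Fraassen, B. C. (1995). Belief and the problem of Ulysses and the Sirens. *Philosophical Studies 77*, 7–37.
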